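# A Short Convergence Proof for the Feasibility Governor in Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem for the Feasibility Governor (FG) of Skibik, Liao-McPherson, Cunis, Kolmanovsky, and Nicotra. The setting is theirs: a stabilizable linear system with polytopic output constraints tracks a constant target, using a predictive controller with a detectable quadratic cost and the terminal cost and polyhedral terminal set of the linear quadratic regulator. One Lagrange multiplier estimate bounds the price of moving the reference, and a summation then shows that the tracking error is square summable. Asymptotic stability and finite-time convergence of the reference follow on the whole set where the FG is feasible, together with a bound on the convergence time. The proof needs no invariance principle, no input-to-state stability theory, and no prior stability theorem for the predictive controller.

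## I. Introduction

Model Predictive Control (MPC) computes each input by solving an Optimal Control Problem (OCP). When the OCP has a terminal constraint, a distant target can make it infeasible. The Feasibility Governor (FG) of Skibik et al. [1] avoids this by replacing the target with the nearest admissible reference for which the OCP has a solution. Their main result states that this reference reaches the best admissible approximation of the target in finite time, and that the corresponding equilibrium is asymptotically stable.

The difficulty is that the reference may move at every step, and each move can undo the decrease of the MPC cost. The proof in [1] starts from the stability theorem for MPC with a fixed reference. It then shows that the FG makes progress near equilibria, identifies a largest invariant set, and applies the invariance principle. The extended version [2] also relies on that principle.

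The shortest earlier argument that we know is the one for command governors [3], as presented in [4, Theorem 1]. It *assumes* that the tracking error vanishes whenever the reference increments do [4, A5]. This is immediate for a stable linear inner loop, but for MPC it is the main task. In [2, Lemma 5] and in [5], it is obtained from Input-to-State Stability (ISS). That route requires Lyapunov bounds on the optimal cost, uniform continuity of this cost, and the ISS Lyapunov theorem [6].

In this paper, we replace these tools with one inequality, under the assumptions of [1]. Let $J$ be the excess of the MPC cost over the cost of the Linear Quadratic Regulator (LQR). Lemma 2 shows that a move of the reference raises $J$ by at most

$$\text{constant}\times\text{tracking error}\times\text{size of the move}.$$

The moves are square summable, so the Cauchy–Schwarz inequality shows that the tracking error is square summable too. The theorem follows in a few lines. The only stability fact used is that the LQR stabilizes the unconstrained system. Neither continuity of the feedback laws nor boundedness of the feasible set is needed.

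Several ingredients come from earlier work. The projection inequality for the governor is standard [3], [4] and also appears in [1]. Writing MPC in terms of corrections to the LQR input goes back to [7], and [8] sums these corrections to prove convergence for a fixed reference. Bounding multipliers through linearly independent active constraints is a classical way to prove Hoffman's error bound [9]. Weighing a tracking cost against progress of the reference is familiar from MPC for tracking [10], [11], where the controller minimizes the sum of the two. The contribution here is the product bound and its combination with square summability.

*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\|x\|_P^2=x^TPx$ for $P\succeq0$. Stacked vectors are written $(a,b)$. The rows of $M$ indexed by $I$ form the matrix $M_I$. For a set $\Lambda$ of pairs $(x,v)$, we write $S_v(\Lambda,x)=\{v\mid (x,v)\in\Lambda\}$ and $\Pi_x\Lambda=\{x\mid S_v(\Lambda,x)\neq\emptyset\}$.

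## II. Problem Setting

The plant is

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad z_k=Ex_k+Fu_k, \tag{1}$$

where $z_k$ is the tracking output and $y_k$ must remain in a set $\mathcal Y$. Let the columns of $G$ be a basis of the space of equilibria $(x,u,z)$ of (1), and let $G_x,G_u,G_z$ be its row blocks.

**Assumption 1.** $(A,B)$ is stabilizable.

**Assumption 2.** $G_z$ is invertible.

**Assumption 3.** $\mathcal Y$ is a compact polyhedron with $0\in\operatorname{Int}\mathcal Y$.

Choose the basis so that $G_z$ is the identity. A reference $v\in\mathbb R^{n_v}$ then determines the equilibrium $\bar x_v=G_xv$, $\bar u_v=G_uv$. Its tracking output is $v$ and its constrained output is $\bar y_v=C\bar x_v+D\bar u_v$. For $\epsilon\in(0,1)$ and a constant target $r\in\mathbb R^{n_v}$, define

$$\mathcal R_\epsilon=\{v\mid \bar y_v\in(1-\epsilon)\mathcal Y\},\qquad V(v)=\|v-r\|^2,\qquad r^\star=\operatorname*{arg\,min}_{v\in\mathcal R_\epsilon}V(v). \tag{2}$$

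The set $\mathcal R_\epsilon$ is closed, convex, and contains $0$, so $r^\star$ exists and is unique.

**Control Objectives:** The closed loop should achieve

- *Safety:* $y_k\in\mathcal Y$ for all $k\ge0$;
- *Convergence:* $z_k\to r^\star$.

## III. Control Strategy

For a state $x$, a reference $v$, and a horizon $N\ge1$, the controller solves

$$
\begin{aligned}
\min_\mu\quad&\|\xi_N-\bar x_v\|_P^2+\sum_{i=0}^{N-1}\left(\|\xi_i-\bar x_v\|_Q^2+\|\mu_i-\bar u_v\|_R^2\right)\\
\text{s.t.}\quad&\xi_0=x,\qquad(\xi_N,v)\in\mathcal T,\\
&\xi_{i+1}=A\xi_i+B\mu_i,\quad C\xi_i+D\mu_i\in\mathcal Y,\quad 0\le i<N,
\end{aligned}\tag{3}
$$

and applies the first optimal input, denoted by $\kappa(x,v)$.

**Assumption 4.** $Q\succeq0$, $R\succ0$, and $(A,Q)$ is detectable.

Under Assumptions 1 and 4, the Riccati equation

$$P=Q+A^TPA-K^THK,\qquad H=R+B^TPB,\qquad K=H^{-1}B^TPA \tag{4}$$

has a unique solution $P\succeq0$, and $A-BK$ has spectral radius less than one [12]. This $P$ is the terminal weight. Set

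$$\bar A=A-BK,\qquad\bar B=BH^{-1/2},\qquad\bar C=C-DK,\qquad\bar D=DH^{-1/2}.$$

The terminal set is the admissible set $\tilde O_\infty^{\epsilon'}$ of the LQR [13], namely

$$\mathcal T=\{(x,v)\mid v\in\mathcal R_{\epsilon'},\ \ \bar y_v+\bar C\bar A^i(x-\bar x_v)\in\mathcal Y\ \ \forall i\ge0\}. \tag{5}$$

We allow any $\epsilon'\in(0,\epsilon]$, because [1] takes $\epsilon'=\epsilon$ in its text and $\epsilon'<\epsilon$ in its Figure 2. The last assumption is made, without a number, in [1, Section III].

**Assumption 5.** $\mathcal T$ is a polyhedron.

Let $\Gamma_N$ be the set of pairs $(x,v)$ for which (3) is feasible, and let

$$\Lambda=\{(x,v)\in\Gamma_N\mid v\in\mathcal R_\epsilon\}.$$

Both sets are polyhedra, since projections of polyhedra are polyhedra. They need not be bounded.

We now rewrite (3) as a least-norm problem, following [7], [8]. Make the invertible change of decision variables

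$$\mu_i=\bar u_v-K\eta_i+H^{-1/2}w_i,\qquad\eta_i=\xi_i-\bar x_v, \tag{6}$$

and put $w=(w_0,\dots,w_{N-1})$. By (4), all vectors $\eta,\nu$ satisfy

$$\|\eta\|_Q^2+\|\nu\|_R^2+\|A\eta+B\nu\|_P^2=\|\eta\|_P^2+\|\nu+K\eta\|_H^2.$$

Summing this identity with $\eta=\eta_i$ and $\nu=\mu_i-\bar u_v$ shows that the cost in (3) equals $\|x-\bar x_v\|_P^2+\|w\|^2$.

Set $w_i=0$ for $i\ge N$. For $v\in\mathcal R_\epsilon$, definition (5) turns the constraints of (3) into

$$\eta_0=x-\bar x_v,\qquad\eta_{i+1}=\bar A\eta_i+\bar Bw_i,\qquad\bar y_v+\bar C\eta_i+\bar Dw_i\in\mathcal Y\quad\forall i\ge0. \tag{7}$$

By Assumptions 3 and 5, these constraints amount to finitely many linear inequalities in $w$ and $\theta=(x,v)$. Hence, for $\theta\in\Lambda$, the controller solves

$$J(\theta)=\min_w\{\|w\|^2\mid Mw+L\theta\le b\} \tag{8}$$

with fixed $M,L,b$. The minimizer exists and is unique.

**Lemma 1.** *Under Assumptions 1–5, there is a $\delta>0$ such that $v\in\mathcal R_\epsilon$ and $\|x-\bar x_v\|<\delta$ imply $(x,v)\in\Lambda$ and $J(x,v)=0$.*

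*Proof.* The matrices $\bar C\bar A^i$ are bounded and $\epsilon\mathcal Y$ is a neighborhood of $0$. Choose $\delta$ so that $\bar C\bar A^ie\in\epsilon\mathcal Y$ whenever $\|e\|<\delta$ and $i\ge0$. By convexity, $(1-\epsilon)\mathcal Y+\epsilon\mathcal Y=\mathcal Y$, so $w=0$ satisfies (7). ∎

## IV. The Feasibility Governor

### A. Governor Design

For $x\in\Pi_x\Lambda$, the FG of [1] projects the target onto the closed convex set $S_v(\Lambda,x)$:

$$g(x)=\operatorname*{arg\,min}_{v\in S_v(\Lambda,x)}V(v). \tag{9}$$

The closed-loop system is

$$v_k=g(x_k),\qquad u_k=\kappa(x_k,v_k),\qquad x_{k+1}=Ax_k+Bu_k. \tag{10}$$

### B. Properties

Theorem 1 below is the safety result [1, Theorem 2]. Theorem 2 contains asymptotic stability [1, Theorem 3] and finite-time convergence [1, Theorem 4], and adds a bound on the convergence time.

The FG has no memory, so any initial value of the reference is overwritten by $v_0=g(x_0)$. As in [1], the domain of attraction in the pair $(x,v)$ is therefore written $\Pi_x\Lambda\times\mathbb R^{n_v}$.

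## V. Theoretical Analysis

Along (10), write

$$e_k=x_k-\bar x_{v_k},\qquad\Delta_k=v_{k+1}-v_k.$$

Let $\omega_k$ be the correction applied at time $k$, that is, the block $w_0$ of the minimizer of (8) at $(x_k,v_k)$.

### A. Safety and Recursive Feasibility

The first result is the usual shift argument.

**Theorem 1 (Safety & Recursive Feasibility).** *Let Assumptions 1–5 hold and let $x_0\in\Pi_x\Lambda$. Then (10) is defined for all $k\ge0$, the pairs $(x_k,v_k)$ and $(x_{k+1},v_k)$ lie in $\Lambda$, $y_k\in\mathcal Y$, and*

$$\|\omega_k\|^2\le J(x_k,v_k)-J(x_{k+1},v_k). \tag{11}$$

*Proof.* Suppose $x_k\in\Pi_x\Lambda$. Then $(x_k,v_k)\in\Lambda$; let $w$ be the minimizer of (8) at this pair. The case $i=0$ of (7) gives $y_k\in\mathcal Y$. Since $\eta_1=x_{k+1}-\bar x_{v_k}$, the shifted sequence $(w_1,\dots,w_{N-1},0)$ satisfies (7) at $(x_{k+1},v_k)$. This proves $(x_{k+1},v_k)\in\Lambda$ and (11). In particular $x_{k+1}\in\Pi_x\Lambda$, and the claim follows by induction. ∎

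### B. Convergence and Stability

To sum (11), we must compare $J(x_{k+1},v_k)$ with $J(x_{k+1},v_{k+1})$. The next lemma does this.

**Lemma 2.** *Under Assumptions 1–5, there is a $c\ge0$ such that, for all $\theta=(x,v)\in\Lambda$ and $\theta'\in\Lambda$,*

$$J(\theta)-J(\theta')\le c\,\|x-\bar x_v\|\,\|\theta-\theta'\|. \tag{12}$$

*In particular, $J(x,v)\le c\|x-\bar x_v\|^2$.*

*Proof.* Let $w$ and $w'$ be the minimizers of (8) at $\theta$ and $\theta'$. There is nothing to prove if $w=0$. Otherwise, since the constraints are linear, the Karush–Kuhn–Tucker conditions give

$$-2w=M_I^T\lambda,\qquad\lambda\ge0,$$

for some set $I$ of constraints active at $w$. A nonnegative combination of vectors is a nonnegative combination of a linearly independent subset of them (Carathéodory), so we may take $M_I$ of full row rank. Then $\lambda=-2(M_IM_I^T)^{-1}M_Iw$. There are finitely many sets $I$, so $\|L_I^T\lambda\|\le a\|w\|$ for a constant $a$ depending only on $M$ and $L$.

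Since $M_Iw'+L_I\theta'\le b_I=M_Iw+L_I\theta$, we obtain

$$\|w\|^2-\|w'\|^2\le2w^T(w-w')=\lambda^TM_I(w'-w)\le\lambda^TL_I(\theta-\theta')\le a\|w\|\,\|\theta-\theta'\|. \tag{13}$$

By Lemma 1, the choice $\theta'=(\bar x_v,v)$ is allowed and has $w'=0$, which gives $\|w\|\le a\|x-\bar x_v\|$. Substituting this bound into (13) for general $\theta'$ proves both claims with $c=a^2$. ∎

We can now bound the total tracking error. Define $\rho\ge0$ by

$$\rho^2=\|e_0\|^2+V(v_0)-V(r^\star).$$

**Lemma 3.** *Under Assumptions 1–5, there is a $\beta>0$, independent of $x_0$ and $r$, such that every solution of (10) with $x_0\in\Pi_x\Lambda$ satisfies*

$$\sum_{k=0}^\infty\|e_k\|^2\le\beta\rho^2. \tag{14}$$

*Proof.* Fix $n\ge1$ and let $s=\left(\sum_{k=0}^n\|e_k\|^2\right)^{1/2}$. Each block of the loop supplies one estimate.

*Governor.* The point $v_{k+1}$ is the projection of $r$ onto a convex set that contains $v_k$, by Theorem 1. Hence $(r-v_{k+1})^T(v_k-v_{k+1})\le0$, or equivalently $\|\Delta_k\|^2\le V(v_k)-V(v_{k+1})$. Summing and using $V(v_n)\ge V(r^\star)$ gives

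$$\|e_0\|^2+\sum_{k<n}\|\Delta_k\|^2\le\rho^2. \tag{15}$$

*Controller.* Sum (11) and use $J(x_n,v_n)\ge0$. Then apply Lemma 2, followed by the Cauchy–Schwarz inequality and (15):

$$
\begin{aligned}
\sum_{k<n}\|\omega_k\|^2&\le J(x_0,v_0)+\sum_{k<n}\big[J(x_{k+1},v_{k+1})-J(x_{k+1},v_k)\big]\\
&\le c\Big(\|e_0\|^2+\sum_{k<n}\|e_{k+1}\|\,\|\Delta_k\|\Big)\le c\,s\rho.
\end{aligned}\tag{16}
$$

*Plant.* By (6), $e_{k+1}=\bar Ae_k+\bar B\omega_k-G_x\Delta_k$. Thus $e_k=\sum_{j=0}^k\bar A^jq_{k-j}$, where $q_0=e_0$ and $q_{k+1}=\bar B\omega_k-G_x\Delta_k$. The triangle inequality for the stacked vector $(e_0,\dots,e_n)$ gives

$$s\le\Big(\sum_{j\ge0}\|\bar A^j\|\Big)\Big(\sum_{k\le n}\|q_k\|^2\Big)^{1/2}.$$

The series converges because $\bar A$ has spectral radius less than one. With $\gamma=\big(\sum_j\|\bar A^j\|\big)^2\big(1+\|\bar B\|^2+\|G_x\|^2\big)$, it follows that

$$s^2\le\gamma\Big(\|e_0\|^2+\sum_{k<n}\|\Delta_k\|^2+\sum_{k<n}\|\omega_k\|^2\Big). \tag{17}$$

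Inserting (15) and (16) into (17) yields

$$s^2\le\gamma\rho^2+\gamma c\,s\rho\le\gamma\rho^2+\tfrac12\gamma^2c^2\rho^2+\tfrac12s^2.$$

Since $n$ is arbitrary, (14) holds with $\beta=2\gamma+\gamma^2c^2$. ∎

The main theorem follows from Lemmas 1 and 3.

**Theorem 2 (Asymptotic Stability & Finite-time Convergence).** *Let Assumptions 1–5 hold and let $r$ be any constant target. For every $x_0\in\Pi_x\Lambda$, the solution of (10) has the following properties:*

1. *$v_k=r^\star$ for all $k\ge\beta\rho^2/\delta^2$.*
2. *$x_k\to\bar x_{r^\star}$ and $z_k\to r^\star$.*
3. *If $\|x_0-\bar x_{r^\star}\|<\delta$, then $v_k=r^\star$ and $\|x_k-\bar x_{r^\star}\|\le\sqrt\beta\,\|x_0-\bar x_{r^\star}\|$ for all $k\ge0$.*

*Consequently, $(\bar x_{r^\star},r^\star)$ is an asymptotically stable equilibrium with domain of attraction $\Pi_x\Lambda\times\mathbb R^{n_v}$.*

*Proof.* 1) Suppose $\|e_k\|<\delta$. Then $\|x_k-\bar x_v\|<\delta$ for all $v$ near $v_k$, so by Lemma 1 every such $v\in\mathcal R_\epsilon$ is feasible in (9). Thus $v_k$ is a local minimizer of the convex function $V$ on the convex set $\mathcal R_\epsilon$, which forces $v_k=r^\star$.

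Once the FG selects $r^\star$, this choice stays feasible by Theorem 1 and is selected forever. Therefore $v_k\ne r^\star$ implies $\|e_j\|\ge\delta$ for all $j\le k$, and (14) gives $(k+1)\delta^2\le\beta\rho^2$.

2) By (14), $e_k\to0$, so part 1 gives $x_k\to\bar x_{r^\star}$. For large $k$, Lemma 1 gives $\omega_k=0$, and hence $z_k=r^\star+(E-FK)e_k\to r^\star$.

3) Lemma 1 gives $(x_0,r^\star)\in\Lambda$. Hence $v_k=r^\star$ for all $k$, and $\rho=\|x_0-\bar x_{r^\star}\|$. The bound now follows from (14).

Finally, $\Pi_x\Lambda$ contains the open $\delta$-ball around $\bar x_{r^\star}$ by Lemma 1. Part 3 thus shows that $(\bar x_{r^\star},r^\star)$ is a Lyapunov stable equilibrium. By parts 1 and 2, it attracts every initial state at which (9) is feasible. ∎

## VI. An Example

The constant in Lemma 2 exists because (8) has finitely many constraints. This example shows that compactness and convexity alone cannot replace that step: convergence can fail when $\mathcal Y$ and the set (5) are not required to be polyhedral. The extension to convex constraints suggested in [2, Remark 4] therefore needs a further hypothesis when the terminal set is (5).

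Using superscripts for components, consider

$$x^+=\big(x^{(2)},\,u,\,\tfrac12x^{(3)}\big),\qquad y=\big(x^{(1)},x^{(2)},u,x^{(3)}\big),\qquad z=x^{(1)}.$$

Let $Q$ be the identity, $R=1$, $N=1$, $\epsilon=1/2$, and $r=1/4$. Then $P=\operatorname{diag}(1,2,4/3)$, $K=0$, $\bar x_v=(v,v,0)$, and $\bar u_v=v$. The set

$$\mathcal Y=\Big\{y\in[-1,1]^4\ \Big|\ y^{(3)}-y^{(1)}+\frac{(y^{(4)})^2}{2-y^{(2)}}\le1\Big\}$$

is compact and convex, with $0$ in its interior. It gives $\mathcal R_\epsilon=[-1/2,1/2]$, so $r^\star=r$.

At $x=(-1,-1,t)$ with $0<t\le1$, the predicted outputs for a first input $u$ and a reference $v$ are

$$(-1,-1,u,t),\qquad(-1,u,v,t/2),\qquad(u,v,v,t/4),\qquad(v,v,v,t/2^i)\quad(i\ge3).$$

The second output belongs to $\mathcal Y$ only if $|u|\le1$ and

$$v\le-\frac{t^2}{4(2-u)}\le-\frac{t^2}{12},$$

and $v=-t^2/12$ requires $u=-1$. For this pair, all the listed outputs lie in $[-1,1]^4$. The left side of the inequality defining $\mathcal Y$ is at most $1/3$, $1$, $1-t^2/12+t^2/32$, and $1/128$, respectively, so the pair is feasible.

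The FG therefore selects $v=-t^2/12$, the controller must apply $u=-1$, and the next state is $(-1,-1,t/2)$. Hence $z_k=-1$ for all $k$, and the output never approaches the target.

## VII. Conclusions

This paper proved the safety, stability, and finite-time convergence results of [1] under their original assumptions. The convergence argument reduces to the multiplier bound (12) and the three estimates (15)–(17), and it also bounds the time at which the reference settles. The constants involve a maximum over active sets and are not claimed to be sharp. The more general terminal ingredients and the inner approximations of $\Gamma_N$ considered in [2] were not treated here.
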